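# Learning on Manifolds without Controllability: When One Vector Field Makes a Neural ODE Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural ordinary differential equation (ODE) can be confined to a manifold by letting each neuron scale a fixed tangent vector field. Existing approximation theorems for this model assume that the fields are controllable, which requires at least two of them. We give a necessary and sufficient condition for universal approximation in mean square, valid for every finite family of smooth fields on a closed connected manifold of dimension at least two. Almost every orbit must be dense and, if the orbits are curves, no invariant density may overlap the data. In particular, controllability is not needed. We deduce that one fixed vector field, scaled by one neuron per layer, suffices to approximate every measurable self-map of the manifold. The only exceptions are the sphere $S^2$, the projective plane and the Klein bottle, where exactly two fields are needed. We also show that a transitive Anosov field is universal if and only if it changes volume along some periodic orbit. For uniform approximation, in contrast, controllability is necessary.

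## 1. Introduction

When the state of a mechanical system lies on a manifold, a learned model of the system should keep it there. Neural ODEs (Chen et al., 2018) do so if their velocity is tangent to the manifold (Falorsi and Forré, 2020; Lou et al., 2020). Elamvazhuthi et al. (2023) proposed an economical model of this kind, in which the designer fixes tangent fields $g_1,\dots,g_m$ and each field is multiplied by one trainable neuron. They showed that bracket generating fields allow uniform approximation of every diffeomorphism isotopic to the identity. They then trained the model with a mean square loss, using two fields on $S^2$ and three on $SO(3)$. Since $m$ is the width of the network, it is natural to ask how small it can be, and which fields will do.

Related work approaches such questions through controllability. The theorem above rests on Agrachev and Caponigro (2009). Agrachev and Sarychev (2022) approximate diffeomorphisms using finitely many fields and controls that depend only on time. Jiang and Chen (2026) achieve this in the smooth topology with two fields on every compact homogeneous space. Morteza (2026) uses as few as two bracket generating fields for generative modeling. For integral norms, approximation of general maps by flows in Euclidean space is studied by Brenier and Gangbo (2003), Li et al. (2023) and Ruiz-Balet and Zuazua (2023). The closest result to ours is Theorem 2.3 of Elamvazhuthi et al. (2026). It states that, on a compact connected manifold of dimension at least two, flows of *arbitrary* smooth time-dependent fields approximate every measurable self-map in $L^2$.

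In this paper we determine exactly which fixed fields give universality in mean square (Theorem 4), and the least number of fields on each closed manifold (Theorem 6). That number is one in every dimension above two. With a single field, each input stays forever on one curve, and inputs on the same curve cannot pass one another. Density of these curves is not enough, as an irrational linear flow on a torus shows. What decides the matter is whether the flow has an invariant density. Such a density gives the network a conservation law that no choice of weights can break. In its absence, a duality argument lets the network spread the data so thinly along the orbits that their order is no longer an obstacle. To our knowledge, neither this criterion nor universality with a single field was known.

## 2. Notation

Throughout, $\mathcal M\subset\mathbb R^d$ is a compact connected smooth manifold without boundary, of dimension $n\ge2$. It carries the induced metric and volume $\mathrm{vol}$. We write $\mathrm{Diff}_0(\mathcal M)$ for the diffeomorphisms isotopic to the identity, and $e^{V}$ for the time-one map of a vector field $V$. A bar over a set of maps denotes its uniform closure in $C(\mathcal M,\mathcal M)$.

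Given smooth tangent fields $\mathcal V=\{g_1,\dots,g_m\}$, let $\mathcal G$ be the group generated by the maps $e^{ug_i}$ with $u\in C^\infty(\mathcal M)$. The *orbit* of $x$ is $\{P(x):P\in\mathcal G\}$. This is the reachable set of the system $\dot x=\sum_i u_i(t)g_i(x)$. The family is *controllable* if $\mathcal M$ is one orbit. A set is *saturated* if it is a union of orbits.

By the orbit theorem (Sussmann, 1973), each orbit is a connected immersed submanifold with tangent spaces
$$E_x=\mathrm{span}\{(P_*g_i)(x):P\in\mathcal G,\ 1\le i\le m\}.$$
Set
$$r=\max_x\dim E_x,\qquad \Omega=\{x:\dim E_x=r\}.$$
The set $\Omega$ is open and saturated, and its orbits are the leaves of a smooth foliation.

A *box* is a foliation chart $U=D\times I\subset\Omega$, where $D\subset\mathbb R^{n-r}$ and $I\subset\mathbb R^r$ are bounded open cubes. Its coordinates are $(z,s)$, its *plaques* are the sets $\{z\}\times I$, and $\pi(z,s)=z$. When $r=1$, we always take $s$ to be arc length. We use two standard facts.

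- Every compact embedded arc in a leaf lies in a plaque of some box (the global trivialization lemma; Camacho and Lins Neto, 1985).
- Every open subset of $\Omega$ is, up to a null set, a countable disjoint union of arbitrarily small boxes.

A *leafwise map* is the time-one map of a smooth time-dependent section of $E$ supported in a compact subset of $\Omega$.

When $r=1$, the unit field $\partial_s$ is determined up to sign. For a section $V=v\,\partial_s$ of $E$ and a diffeomorphism $X$ preserving each orbit, the functions
$$\mathrm{div}_EV=\partial_sv,\qquad J_X=|dX(\partial_s)|$$
are therefore well defined on $\Omega$, whether or not $E$ is orientable.

## 3. Problem Formulation

We study the neural ODE of Elamvazhuthi et al. (2023),
$$\dot x(t)=\sum_{i=1}^m a_i(t)\,\sigma\big(w_i(t)^Tx(t)+b_i(t)\big)\,g_i(x(t)),\qquad t\in[0,1].\tag{1}$$
The weights $a_i(t),b_i(t)\in\mathbb R$ and $w_i(t)\in\mathbb R^d$ are piecewise constant. Let $\mathcal N$ be the set of time-one maps of (1). It is closed under composition, by concatenating weights and rescaling the $a_i$.

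Suppose the inputs have law $\mu$. We call $\mathcal V$ *universal for $\mu$* if
$$\inf_{X\in\mathcal N}\int_{\mathcal M}|X(x)-\Psi(x)|^2\,d\mu(x)=0\tag{2}$$
for every Borel map $\Psi:\mathcal M\to\mathcal M$. Since $\mathcal M$ is bounded, this is the same as approximation in measure, or in any $L^p$ with $p<\infty$. We call $\mathcal V$ simply *universal* if this holds for normalized volume. It then holds for every absolutely continuous $\mu$.

**Problem 1.** Which families $\mathcal V$ are universal for $\mu$? What is the smallest size of a universal family on $\mathcal M$?

The following assumption is in force throughout.

**Assumption 2.**

1. The activation $\sigma$ is locally Lipschitz and is not a polynomial.
2. The probability measure $\mu$ has a density: $\mu=\rho\,\mathrm{vol}$.

This covers the sigmoid and the ReLU. The density $\rho$ may vanish on part of $\mathcal M$. Our answer uses one further notion.

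**Definition 3.** Let $r=1$, and let $W\subset\Omega$ be nonempty, open and saturated. A nonnegative Radon measure $\nu$ on $W$ is *$E$-invariant* if
$$\int_W\mathrm{div}_EV\,d\nu=0$$
for every smooth section $V$ of $E$ with compact support in $W$. If also $\nu=h\,\mathrm{vol}$, we call $h$, extended by zero, an *invariant density*.

Equivalently, in each box contained in $W$ we have $\partial_s\nu=0$ as a distribution, that is, $\nu=\lambda\otimes ds$ for a Radon measure $\lambda$ on $D$. For a single field $g$, the condition on $h$ says that the flow of $g$ preserves $(h/|g|)\,\mathrm{vol}$ on $W$. Note that $h$ need only be locally integrable on $W$.

## 4. Analysis

The approximating maps are built in stages. We cut $\mathcal M$ into small boxes on which the target is nearly constant, and collapse each box along its plaques. It remains to move the collapsed boxes to their targets. This contract-and-steer scheme follows Ruiz-Balet and Zuazua (2023) and Elamvazhuthi et al. (2026). Here, however, a box collapses only to a set of dimension $n-r$, and the same dense orbit runs through all these sets.

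If $r\ge2$, the sets can be moved around one another within the orbits. If $r=1$, we stretch the orbits until each small piece of data has its own passage through one long, thin box that visits all the targets. Invariant densities are exactly what prevents this stretching. The supporting results are proved in Appendix A.

**Theorem 4.** *The following statements are equivalent.*

*(a) The family $\mathcal V$ is universal for $\mu$.*

*(b) Equation (2) holds for every $\Psi\in\mathrm{Diff}_0(\mathcal M)$.*

*(c) Both of the following conditions hold.*

- **(C1)** *The orbit of $\mu$-almost every point is dense in $\mathcal M$.*
- **(C2)** *Either $r\ge2$, or $r=1$ and every invariant density vanishes $\mu$-almost everywhere.*

*Proof.* By Lemma 8, $\overline{\mathcal N}=\overline{\mathcal G}$, so we may replace $\mathcal N$ by $\mathcal G$ in (2).

Assume (a). For each $y\in\mathcal M$, some sequence in $\mathcal G$ converges $\mu$-almost everywhere to the constant map $y$. Thus $y$ lies in the closure of almost every orbit. Letting $y$ range over a countable dense set gives (C1), and in particular $r\ge1$. Proposition 9 then gives (C2).

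Statement (c) implies (a) by Lemma 10, together with Proposition 11 if $r\ge2$ and Proposition 14 if $r=1$.

Clearly (a) implies (b). For the converse, apply the implication from (c) to (a) to any finite family that spans every tangent space. Its group lies in $\mathrm{Diff}_0(\mathcal M)$, so $\mathrm{Diff}_0(\mathcal M)$ is $L^2(\mu)$-dense among Borel self-maps. Hence (b) implies (a). ∎

Condition (C1) is an approximate reachability property. A similar necessary condition for transporting densities is noted in Elamvazhuthi (2026, Section 8.4). Condition (C2) is ergodic-theoretic, and for some classical flows it can be checked completely.

**Corollary 5.** *Let $\mathcal V=\{g\}$.*

1. *If the flow of $g$ preserves an absolutely continuous probability measure, then $g$ is not universal.*
2. *If every orbit is dense and there is no such measure, then $g$ is universal.*
3. *If $g$ generates a transitive Anosov flow, then $g$ is universal if and only if $\oint\mathrm{div}\,g\,dt\neq0$ along some periodic orbit.*

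*Proof.* For the first statement we may assume (C1), so that $g\ne0$ almost everywhere. If $k\,\mathrm{vol}$ is an invariant probability, then $k|g|$ is a nonzero invariant density on $\Omega$.

For the second, the only nonempty open saturated set is $\mathcal M$. A nonzero invariant density would therefore give a finite absolutely continuous invariant measure.

For the third we use two theorems on smooth transitive Anosov flows.

- There is a probability $\nu^+$ of full support to which the forward time averages of volume-almost every point converge weakly (Bowen and Ruelle, 1975).
- An absolutely continuous invariant probability exists if and only if $\oint\mathrm{div}\,g\,dt=0$ on every periodic orbit (Livšic and Sinai, 1972).

The first theorem gives (C1). Let $h$ be an invariant density on $W$ and put $\nu=(h/|g|)\,\mathrm{vol}$. Take a nonzero $\varphi\in C_c(W)$ with $\varphi\ge0$. By Fatou's lemma and invariance,
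$$\nu(W)\int\varphi\,d\nu^+\le\liminf_{\tau\to\infty}\int_W\frac1\tau\int_0^\tau\varphi(e^{tg}x)\,dt\,d\nu(x)=\int\varphi\,d\nu<\infty .$$
So $\nu$ is finite. Thus (C2) holds exactly when there is no absolutely continuous invariant probability, and the second theorem finishes the proof. ∎

We now answer the second part of Problem 1. The idea of transplanting a flow to an open set of full measure, and slowing it down near the complement, is classical in smooth ergodic theory; see Anosov (1974).

**Theorem 6.** *The smallest size of a universal family on $\mathcal M$ is two if $\mathcal M$ is diffeomorphic to $S^2$, the projective plane or the Klein bottle. It is one in all other cases.*

*Proof.* **The torus.** There is an analytic orientation-preserving circle diffeomorphism $f$ with irrational rotation number $\alpha$ whose unique invariant probability is not absolutely continuous (Arnold, 1961; Katok and Hasselblatt, 1995, Section 12.5). Choose $\beta\in\mathbb R^{n-2}$ so that $1,\alpha,\beta_1,\dots,\beta_{n-2}$ are rationally independent. On $\mathbb T^{n-1}$, set
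$$F(x,y)=(f(x),y+\beta).$$

By Denjoy's theorem, $f$ is topologically conjugate to the rotation by $\alpha$. Hence every orbit of $F$ is dense. The map $F$ has no absolutely continuous invariant probability, since the first marginal of one would be such a measure for $f$. As $F$ is isotopic to the identity, its suspension is a smooth field $g_0$ on $\mathbb T^n$. All orbits of $g_0$ are dense, and $g_0$ has no absolutely continuous invariant probability.

**Other manifolds.** Suppose $\mathcal M$ is not one of the three exceptional surfaces. Let $\Gamma\subset\mathbb T^n=\mathbb R^n/\mathbb Z^n$ be the set of points with at least two zero coordinates, and let $N=\mathbb T^n\setminus\Gamma$. By Lemmas 15 and 16, there is an open embedding $\iota:N\to\mathcal M$ whose image has full volume.

Take a locally finite partition of unity $(\chi_k)$ on $\iota(N)$ with compact supports. If the constants $c_k>0$ decrease fast enough, then
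$$g=\chi\,\iota_*g_0,\qquad \chi=\sum_kc_k\chi_k,$$
extends by zero to a smooth field on $\mathcal M$. For this field, $\Omega=\iota(N)$.

Let $\Gamma'$ be the union of the $g_0$-orbits that meet $\Gamma$. It is a null set, since $\Gamma$ is a finite union of submanifolds of codimension two. For $x\notin\Gamma'$, the $g$-orbit of $\iota(x)$ is the image of the $g_0$-orbit of $x$, so it is dense. This gives (C1).

Suppose $h$ is a nonzero invariant density on some $W$. Let $\nu_0$ be the pullback of $(\chi h/|g|)\,\mathrm{vol}$ to $W_0=\iota^{-1}(W)$. It is a nonzero absolutely continuous Radon measure, and $\int g_0u\,d\nu_0=0$ for all $u\in C_c^\infty(W_0)$. The flow of $g_0$ therefore preserves $\nu_0$ as long as trajectories stay in $W_0$. The set $W_0\setminus\Gamma'$ is invariant under this flow and carries $\nu_0$. Hence $\nu_0$, extended by zero, is invariant on $\mathbb T^n$.

This measure is finite on some nonempty open set. All orbits of $g_0$ are dense, so finitely many images of that set under the flow cover $\mathbb T^n$. Thus $\nu_0$ is finite, contradicting the choice of $g_0$. So (C2) holds, and $g$ is universal.

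**The exceptional surfaces.** On these surfaces, every positively or negatively recurrent orbit of a smooth flow is periodic or stationary. This follows from the Poincaré–Bendixson theorem for $S^2$ and the projective plane, and is due to Markley (1969) for the Klein bottle. Suppose a flow had a dense orbit. The orbit is a null set, so its two limit sets would cover $\mathcal M$, and it would be recurrent in one direction. This is impossible, so no single field satisfies (C1).

On the other hand, Lemma 16 gives an open embedding $\iota:\mathbb R^2\to\mathcal M$ with image of full volume. With $\chi$ chosen as above, this image is a two-dimensional orbit of $\{\chi\,\iota_*\partial_1,\chi\,\iota_*\partial_2\}$. This pair is universal by Theorem 4. ∎

These results depend on the choice of norm. In the next proposition, sufficiency is essentially due to Agrachev and Caponigro (2009) and Elamvazhuthi et al. (2023).

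**Proposition 7.** *We have $\mathrm{Diff}_0(\mathcal M)\subset\overline{\mathcal N}$ if and only if $\mathcal V$ is controllable. In particular, one field never suffices for uniform approximation.*

*Proof.* If $\mathcal V$ is controllable, every element of $\mathrm{Diff}_0(\mathcal M)$ is a leafwise map, and Lemma 8 applies.

Conversely, suppose $\mathrm{Diff}_0(\mathcal M)\subset\overline{\mathcal N}=\overline{\mathcal G}$. Since $\mathrm{Diff}_0(\mathcal M)$ acts transitively, every orbit is dense. Hence $\Omega=\mathcal M$ and $r\ge1$. If $r<n$, take a compact arc $\alpha$ in a plaque of a box $U$. Choose $Y\in\mathrm{Diff}_0(\mathcal M)$, supported in $U$, that sends the ends of $\alpha$ to different plaques. For $X\in\mathcal G$ close to $Y$, the path $X(\alpha)$ stays in $U$, is tangent to $E$, and joins different plaques. This is impossible. So $r=n$, all orbits are open, and there is only one. ∎

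## 5. Examples

We first revisit the two manifolds used in the experiments of Elamvazhuthi et al. (2023).

**Example 1: The sphere.** Their two rotation fields on $S^2$ are controllable, so their model approximates every Borel target in mean square. By Theorem 6, this width is optimal among all choices of fields.

**Example 2: The rotation group.** They use three fields on $SO(3)$. By Theorem 6, one suffices. It cannot have the form $R\mapsto BR$ with $B$ skew-symmetric, since such a field has closed orbits.

**Example 3: Tori.** A single constant field on $\mathbb T^n$ preserves volume, so it is never universal, even if all its orbits are dense. The field $g_0$ above is universal, although its flow is topologically conjugate to such a linear flow. Universality is therefore not a topological invariant. On $\mathbb T^3$, two constant fields spanning an irrational plane are universal, although their bracket vanishes and every orbit has volume zero.

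**Example 4: Geodesic flows.** The geodesic field on the unit tangent bundle of a closed hyperbolic surface is transitive Anosov and preserves volume. It is not universal. An arbitrarily small smooth perturbation near one periodic orbit makes $\oint\mathrm{div}\,g\,dt\ne0$ there. The perturbed field is transitive Anosov by structural stability, so it is universal by Corollary 5. Both properties persist under further $C^1$-small perturbations. Universal single fields thus contain a nonempty open set on this manifold.

**Discussion.** One-dimensional orbits force long trajectories. Let $r=1$. Suppose that for every $y\in\mathcal M$ some $X_y\in\mathcal N$ has trajectories of length at most $L$ and satisfies $\mu\{|X_y-y|<\epsilon\}\ge1/2$. Consider the pairs $(x,y)$ such that $y$ is within $\epsilon$ of the orbit segment of radius $L$ about $x$. Fubini's theorem applied to this set gives
$$\tfrac12\mathrm{vol}(\mathcal M)\le C(L+\epsilon)\,\epsilon^{n-1},$$
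with $C$ depending only on $\mathcal M$. So $L$ grows at least like $\epsilon^{1-n}$. Our results concern expressive power, and we make no claim that the narrowest models are easy to train.

## 6. Conclusion

We have characterized the vector fields for which the manifold-invariant neural ODE is universal in mean square. Dense orbits take the place of controllability, and invariant densities along one-dimensional orbits are the only further obstruction. The minimal width is one, except on three surfaces where it is two. We leave open the approximation rates of single fields, and whether a universal field on $SO(3)$ can be polynomial.

## Appendix A. Supplementary results

A dense orbit meets every nonempty open saturated set, and so is contained in it. Under (C1), every such set therefore has full $\mu$-measure. In particular, $\mu(\Omega)=1$.

### A.1. From neurons to smooth feedback

The first lemma combines fast switching, as in Elamvazhuthi et al. (2023), with the conjugation argument of Agrachev and Caponigro (2009).

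**Lemma 8.** *We have $\overline{\mathcal N}=\overline{\mathcal G}$. This set is closed under composition and contains every leafwise map.*

*Proof.* Composition is continuous on $C(\mathcal M,\mathcal M)$, so both closures are closed under it. We use two standard facts about Lipschitz tangent fields. First, if $V_k\to V$ uniformly, then $e^{V_k}\to e^V$ uniformly. Gronwall's inequality proves this using only the Lipschitz constant of $V$. Second,
$$\big(e^{V_1/k}\circ\dots\circ e^{V_l/k}\big)^k\to e^{V_1+\dots+V_l}\quad\text{uniformly},\tag{3}$$
because the error in each of the $k$ steps is $O(k^{-2})$.

For continuous nonpolynomial $\sigma$, the functions $\sigma(w^Tx+b)$ span a dense subspace of $C(\mathcal M)$ (Leshno et al., 1993). The two facts give $e^{ug_i}\in\overline{\mathcal N}$ for every smooth $u$. Hence $\mathcal G\subset\overline{\mathcal N}$. Conversely, each neuron is a uniform limit of smooth functions, so the same facts give $\mathcal N\subset\overline{\mathcal G}$.

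By a partition of unity, a section $V$ of $E$ with compact support in $\Omega$ is a finite sum of fields $u\,P_*g_i$, with $u$ smooth and $P\in\mathcal G$. We have
$$e^{u\,P_*g_i}=P\circ e^{(u\circ P)g_i}\circ P^{-1}\in\mathcal G,$$
so (3) gives $e^V\in\overline{\mathcal G}$. For time-dependent sections, approximate by sections that are piecewise constant in time. ∎

### A.2. The obstruction

**Proposition 9.** *Let $r=1$. If some invariant density is positive on a set of positive $\mu$-measure, then $\mathcal V$ is not universal for $\mu$.*

*Proof.* Let $h$ be such a density on $W$, and let $\nu=h\,\mathrm{vol}$. We claim that
$$\int(\varphi\circ X)\,J_X\,d\nu=\int\varphi\,d\nu\qquad(X\in\mathcal G,\ \varphi\in C_c(W)).\tag{4}$$
By the chain rule and approximation, we may assume that $\varphi$ is smooth and $X=e^V$ with $V=ug_i$. The functions $\varphi_t=(\varphi\circ e^{tV})J_{e^{tV}}$, for $0\le t\le1$, are supported in one compact subset of $W$. They satisfy $\partial_t\varphi_t=\mathrm{div}_E(\varphi_tV)$. Their integrals are therefore constant, which proves (4).

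Fix $f\in C_c^\infty(W)$ and points $y_0,y_1$ with $f(y_0)=0$ and $f(y_1)=1$. Taking $\varphi=|\partial_sf|$ in (4) gives the conservation law
$$\int|\partial_s(f\circ X)|\,d\nu=\int|\partial_sf|\,d\nu=:C\qquad\text{for all }X\in\mathcal G.\tag{5}$$

Choose a box $U\subset W$ and a compact set $A\subset U\cap\{\rho>0\}$ with $\nu(A)>0$. In $U$ we have $\nu=\lambda\otimes ds$. Put
$$A_\tau=\{(z,s)\in A:(z,s+\tau)\in A\}.$$
By continuity of translation in $L^1$, $\nu(A_\tau)\to\nu(A)$ as $\tau\downarrow0$. Fix $\tau>0$ with $\nu(A_\tau)>C\tau$.

On $U$, let $\Psi(z,s)$ equal $y_0$ or $y_1$ according to the parity of $\lfloor s/\tau\rfloor$. Elsewhere let $\Psi=y_0$. If (2) held, some sequence $X_k\in\mathcal G$ would converge to $\Psi$ $\mu$-almost everywhere, and hence $\nu$-almost everywhere on $A$. Translation in $s$ preserves $\nu$-null sets. Fatou's lemma, the fundamental theorem of calculus along plaques, and (5) then give
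$$\nu(A_\tau)\le\liminf_k\int_{A_\tau}\big|f(X_k(z,s+\tau))-f(X_k(z,s))\big|\,d\nu\le C\tau.$$
This contradicts the choice of $\tau$. ∎

### A.3. Collapsing the boxes

A *slice* of a box $U=D\times I$ is a set
$$S=\{(z,\gamma(z)):z\in C\},$$
where $C\subset D$ is compact and $\gamma$ is a smooth map from a neighborhood of $C$ to $I$. Its *defect* is $\mu((D\setminus C)\times I)$. Consider the following steering property.

**(S)** For any disjoint boxes $U_1,\dots,U_q$, nonempty open sets $B_1,\dots,B_q\subset\mathcal M$ and $\epsilon>0$, there are slices $S_j\subset U_j$ of total defect less than $\epsilon$ and a map $Z\in\overline{\mathcal G}$ with $Z(S_j)\subset B_j$ for all $j$.

**Lemma 10.** *Conditions (C1) and (S) imply that $\mathcal V$ is universal for $\mu$.*

*Proof.* Fix $\Psi$ and $\epsilon\in(0,1)$. By Lusin's theorem, $\Psi$ is continuous on a compact set $K\subset\Omega$ with $\mu(K)>1-\epsilon/2$. Choose disjoint boxes $U_1,\dots,U_q$ that meet $K$ and cover it up to measure $\epsilon/2$. Take them so small that $\Psi$ varies by less than $\epsilon$ on each $K\cap U_j$. Let $B_j$ be the open $\epsilon$-ball in $\mathcal M$ about a point of $\Psi(K\cap U_j)$.

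Apply (S), and write $S_j$ as the graph of $\gamma_j$ over $C_j$. Choose compact sets $K_j\subset C_j\times I_j$ with $\sum_j\mu(U_j\setminus K_j)<\epsilon$.

The segments joining $(z,s)\in K_j$ to $(z,\gamma_j(z))$ fill a compact set. Let $\chi_j$ be a smooth cutoff equal to one on this set, with compact support in the part of $U_j$ where $\gamma_j$ is defined. Let $V$ equal $\chi_j\,(\gamma_j(z)-s)\cdot\partial_s$ on each $U_j$, and zero elsewhere. On $K_j$,
$$e^{tV}(z,s)=\big(z,\ \gamma_j(z)+e^{-t}(s-\gamma_j(z))\big).$$

For large $t$, the set $e^{tV}(K_j)$ lies in the open neighborhood $Z^{-1}(B_j)$ of $S_j$. The map $Z\circ e^{tV}\in\overline{\mathcal N}$ is then within $2\epsilon$ of $\Psi$ outside a set of measure $2\epsilon$. Its loss is at most $4\epsilon^2+2\epsilon\,\mathrm{diam}(\mathcal M)^2$. ∎

### A.4. Orbits of dimension at least two

**Proposition 11.** *If (C1) holds and $r\ge2$, then (S) holds.*

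*Proof.* Choose slices $S_j=C_j\times\{s_j\}$ of total defect less than $\epsilon$, such that $C_j$ is totally disconnected and every point of $S_j$ has a dense orbit. This is possible by inner regularity, after discarding the null set of points $z$ that have a rational coordinate. If $r=n$, each $D_j$ is a single point.

Call a compact set *thin* if it meets every orbit in a countable set. A leaf contains only countably many plaques of a box, so each $S_j$ is thin. Finite unions and leafwise maps preserve thinness.

Given $x\in S_j$, join $x$ to $B_j$ by an embedded arc in its leaf. A sufficiently narrow box around this arc has all its plaques meeting $B_j$. By transversality, a small neighborhood of $x$ in $S_j$ meets each of these plaques at most once. Since the slices are compact and totally disconnected, they split into finitely many disjoint compact pieces of this kind.

We move these pieces one at a time, each time fixing the current positions of all the others. It is therefore enough to prove the following claim.

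*Claim.* Let $A$ be a compact totally disconnected subset of a box $D\times I$ that meets each plaque at most once. Let $B$ be an open set meeting every plaque, and let $R$ be a thin set disjoint from $A$. Then some leafwise map fixes $R$ pointwise and sends $A$ into $B$.

For $p=(z,s)\in A$, the set $I_p=\{s'\in I:(z,s')\notin R\}$ is open and has countable complement in $I$. It is dense, and it is connected because $r\ge2$. Extending the velocity of an embedded arc in $I_p$ gives a field $\xi_p$, compactly supported in $I_p$, with $(z,e^{\xi_p}s)\in B$.

The set $R$ is closed, and $A$ is the graph of a continuous map over $\pi(A)$. So $z$ has an open neighborhood $D_p\subset D$ with two properties:

- $D_p\times\mathrm{supp}\,\xi_p$ misses $R$;
- $(z',e^{\xi_p}s')\in B$ whenever $(z',s')\in A$ and $z'\in D_p$.

Partition the compact totally disconnected set $\pi(A)$ into finitely many compact sets $A_l\subset D_{p_l}$. Choose functions $\chi_l\in C_c^\infty(D_{p_l})$ with disjoint supports and with $\chi_l=1$ on $A_l$. The time-one map of $\sum_l\chi_l(z)\xi_{p_l}(s)$ proves the claim. ∎

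### A.5. One-dimensional orbits

The next lemma is the main step. It can be viewed as a smooth counterpart of the principle of Hopf (1932) that compression is obstructed only by invariant measures. The proof uses duality between exact forms and invariant measures, as in Sullivan (1976), followed by the deformation argument of Moser (1965) along the leaves.

**Lemma 12.** *Assume $r=1$, (C1) and (C2). Let $W\subset\Omega$ be nonempty, open and saturated, and let $\omega:W\to(0,1]$ be smooth. For all $\Lambda,\eta>0$, there is a leafwise map $X$ such that*
$$\mu\{x\in W:\omega(X(x))\,J_X(x)>\Lambda\}>1-\eta.$$

*Proof.* Let $C_0(W)$ be the space of continuous functions on $W$ vanishing at infinity, with the supremum norm. Define
$$\mathcal A=\Big\{f\in C_0(W):\ \inf f>-1,\ \ \int(\Lambda+1-\omega f)_+\,d\mu<\eta\Big\}.$$
This set is open and convex. It is nonempty, because it contains any $f\ge0$ that is large enough on a large enough compact set. Let $\mathcal L$ be the subspace of functions $\omega^{-1}\mathrm{div}_EV$, where $V$ is a smooth section of $E$ with compact support in $W$. We first show that $\mathcal A$ meets $\mathcal L$.

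Suppose it does not. The Hahn–Banach and Riesz theorems give a finite signed Radon measure $\kappa$ on $W$ such that
$$\int f\,d\kappa=0\quad(f\in\mathcal L),\qquad\int f\,d\kappa>0\quad(f\in\mathcal A).\tag{6}$$
Adding a nonnegative element of $C_0(W)$ preserves $\mathcal A$. Hence $\kappa\ge0$, and clearly $\kappa\neq0$.

By (6), $\nu=\kappa/\omega$ is $E$-invariant. In each box it equals $\lambda\otimes ds$, and its absolutely continuous part is $\lambda_{\rm ac}\otimes ds$. That part is again $E$-invariant, so (C2) makes it singular to $\mu$. The singular part of $\nu$ is singular to $\mu$ as well. Thus $\kappa\perp\mu$.

Choose a compact set $K_1\subset W$ with
$$\kappa(K_1)=0,\qquad(\Lambda+2)\,\mu(W\setminus K_1)<\eta.$$
Choose $b>0$ with $b\,\omega\ge\Lambda+1$ on $K_1$. Then choose a compact set $K_2\subset W\setminus K_1$ with
$$b\,\kappa(W\setminus K_2)<\tfrac12\kappa(K_2).$$
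Take $f\in C_c(W)$ with $-\frac12\le f\le b$, equal to $b$ on $K_1$ and to $-\frac12$ on $K_2$. Then $f\in\mathcal A$ and $\int f\,d\kappa<0$, contradicting (6).

We thus obtain a compactly supported section $V$ with $\omega+\mathrm{div}_EV>0$ on $W$. By Markov's inequality, it also satisfies $\mu\{\mathrm{div}_EV\le\Lambda\}<\eta$.

For $t\in[0,1]$, set $\omega_t=\omega+t\,\mathrm{div}_EV>0$. Let $P_t$ be the flow of the time-dependent field $V_t=-V/\omega_t$. Then
$$\frac{d}{dt}\big[(\omega_t\circ P_t)J_{P_t}\big]=\big[(\partial_t\omega_t+\mathrm{div}_E(\omega_tV_t))\circ P_t\big]J_{P_t}=0.$$
So $(\omega_1\circ P_1)J_{P_1}=\omega$. The leafwise map $X=P_1^{-1}$ therefore satisfies $(\omega\circ X)J_X=\omega+\mathrm{div}_EV$, which proves the lemma. ∎

A long orbit segment need not visit a prescribed box, since return times may be unbounded. We choose the weight $\omega$ to compensate for this.

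**Lemma 13.** *Let $r=1$, and let $U_0=D_0\times I_0$ be a box with $0\in I_0$. Put $T=D_0\times\{0\}$, and let $W$ be the union of the orbits meeting $T$. Then $W$ is open, and there is a smooth $\omega:W\to(0,1]$ such that $\int_\alpha\omega\,ds\le1$ for every embedded leaf arc $\alpha\subset W$ that misses $T$.*

*Proof.* We have $W=\bigcup_{P\in\mathcal G}P(U_0)$, which is open. Let $\ell(x)$ be the distance from $x$ to $T$ within its leaf. Each $P\in\mathcal G$ moves points a bounded distance along their leaves. So $\ell$ is bounded on each $P(U_0)$, and hence on compact subsets of $W$.

Take a locally finite partition of unity $(\chi_k)_{k\ge1}$ on $W$ with compact supports. Let $L_k\ge1$ bound $\ell$ on $\mathrm{supp}\,\chi_k$. It is enough to consider compact arcs $\alpha$. If $\alpha$ misses $T$, a leaf path from a point of $\alpha$ to $T$ must pass through an end of $\alpha$. So $\alpha$ meets $\mathrm{supp}\,\chi_k$ only within distance $L_k$ of its ends, and $\int_\alpha\chi_k\,ds\le2L_k$. The function
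$$\omega=\sum_{k\ge1}\frac{2^{-k}}{2L_k}\,\chi_k$$
has the required properties. ∎

**Proposition 14.** *If $r=1$ and (C1) and (C2) hold, then (S) holds.*

*Proof.* A dense orbit is an injectively immersed line, so it contains a compact embedded arc meeting every $B_j$. Take a narrow box $U_0=D_0\times I_0$ around this arc, with $0\in I_0$, such that
$$D_0\times\{s_j\}\subset B_j\qquad\text{for some }s_1,\dots,s_q\in I_0.$$
Let $T$, $W$ and $\omega$ be as in Lemma 13.

Write $U_j=D_j\times I_j$, and let $|\cdot|$ denote Lebesgue measure in these coordinates. By absolute continuity of $\mu$, we can fix $\Lambda$ so large that every Borel set $A\subset U_j$ with $|A|\le|D_j|/\Lambda$ has $\mu(A)<\epsilon/(3q)$. Lemma 12 gives a leafwise map $X$ for which
$$G=\{x\in W:\omega(X(x))J_X(x)>\Lambda\}$$
has $\mu(G)>1-\epsilon/3$.

The hypersurface $X^{-1}(T)$ is transverse to the leaves. Hence $\pi$ restricts to a local diffeomorphism from $U_j\cap X^{-1}(T)$ onto an open set $D_j^+\subset D_j$.

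Consider a plaque $\alpha$ over a point of $D_j\setminus D_j^+$. If $\alpha$ misses $W$, it misses $G$. Otherwise $\alpha\subset W$, and $X(\alpha)$ misses $T$. In that case Lemma 13 gives
$$\Lambda\cdot\mathrm{length}(\alpha\cap G)\le\int_\alpha(\omega\circ X)J_X\,ds=\int_{X(\alpha)}\omega\,ds\le1.$$
By Fubini's theorem, the part of $G$ over $D_j\setminus D_j^+$ has Lebesgue measure at most $|D_j|/\Lambda$. Adding the complement of $G$, we obtain
$$\sum_j\mu\big((D_j\setminus D_j^+)\times I_j\big)<\tfrac23\epsilon.$$

Up to a null set, $D_j^+$ is a disjoint union of open cubes over each of which $X^{-1}(T)$ contains a smooth graph. Restricting finitely many of these graphs to large compact sets gives slices $S_j\subset U_j\cap X^{-1}(T)$ of total defect less than $\epsilon$.

The sets $X(S_j)$ are disjoint compact subsets of $T$. In the coordinates of $U_0$, write $X(S_j)=C_j'\times\{0\}$. Choose $\beta\in C_c^\infty(D_0)$ with $\beta=s_j$ on $C_j'$. Choose $\zeta\in C_c^\infty(I_0)$ equal to one on an interval containing $0,s_1,\dots,s_q$. The time-one map $Y$ of $\beta(z)\zeta(s)\,\partial_s$ sends $C_j'\times\{0\}$ to $C_j'\times\{s_j\}\subset B_j$. By Lemma 8, $Z=Y\circ X$ lies in $\overline{\mathcal G}$, and (S) follows. ∎

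### A.6. Two embedding lemmas

**Lemma 15.** *Let $N\subset\mathbb T^n$ be the set of points with at most one zero coordinate. Then $N$ embeds as an open subset of $\mathcal M$, unless $\mathcal M$ is $S^2$, the projective plane or the Klein bottle.*

*Proof.* If $n=2$, then $N$ is a punctured torus. By the classification of surfaces, every closed connected surface other than the three listed has a torus as a connected summand.

Let $n\ge3$, and consider the Morse function $\Phi(x)=\sum_j\cos2\pi x_j$. Its critical points form the set $\{0,\frac12\}^n$. A critical point with $k$ zero coordinates has index $k$ and value $2k-n$. So $H=\{\Phi\le3-n\}$ is an orientable manifold built from one $0$-handle and $n$ $1$-handles. Since $n\ge3$, it is a boundary connected sum of copies of $S^1\times\mathbb D^{n-1}$, where $\mathbb D^{n-1}$ is the closed disc. It therefore embeds in $\mathbb R^n$, and so in $\mathcal M$.

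The downward gradient flow of $\Phi$ fixes zero coordinates and drives the others to $\frac12$. Thus $N$ is exactly the set of points whose trajectories enter $H$. A trajectory crosses $\partial H$ at most once, and does so transversally. So $N$ is $H$ with a collar $\partial H\times[0,\infty)$ attached, and is diffeomorphic to the interior of $H$. ∎

**Lemma 16.** *If a nonempty $n$-manifold $N$ embeds as an open subset of $\mathcal M$, then it has an open embedding whose image has full volume.*

*Proof.* Let $Q\subset\mathcal M$ be open, let $C\subset Q$ be compact and nonempty, and let $\eta>0$. We first find a diffeomorphism $\theta$ of $\mathcal M$ that fixes $C$ pointwise and satisfies $\mathrm{vol}(\mathcal M\setminus\theta(Q))<\eta$.

Choose finitely many disjoint closed coordinate balls in $\mathcal M\setminus C$ that cover it up to volume less than $\eta$. Every component of $\mathcal M\setminus C$ has a boundary point in $C$, and so meets $Q$. Since $n\ge2$, a compactly supported diffeomorphism of $\mathcal M\setminus C$ moves the centers of all the balls into $Q$. Precomposing with contractions toward the centers gives such a diffeomorphism that moves the whole balls into $Q$. Let $\theta$ be its inverse, extended by the identity.

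Apply this repeatedly with $Q=\iota_k(N)$ and $C=\iota_k(C_k)$, setting $\iota_{k+1}=\theta\circ\iota_k$ and then choosing the compact set $C_{k+1}$ large enough. We obtain open embeddings $\iota_k$ and an exhaustion of $N$ by compact sets $C_k\subset\mathrm{int}\,C_{k+1}$ such that
$$\iota_{k+1}=\iota_k\ \text{ on }C_k,\qquad\mathrm{vol}\big(\mathcal M\setminus\iota_{k+1}(C_{k+1})\big)<1/k.$$
The map that equals $\iota_k$ on each $C_k$ is an injective local diffeomorphism, and its image has full volume. ∎

## References

A. Agrachev and M. Caponigro. Controllability on the group of diffeomorphisms. *Ann. Inst. H. Poincaré C*, 26, 2009.

A. Agrachev and A. Sarychev. Control on the manifolds of mappings with a view to the deep learning. *J. Dyn. Control Syst.*, 28, 2022.

D. V. Anosov. Existence of smooth ergodic flows on smooth manifolds. *Math. USSR Izv.*, 8, 1974.

V. I. Arnold. Small denominators I: Mappings of the circle onto itself. *Izv. Akad. Nauk SSSR Ser. Mat.*, 25, 1961.

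R. Bowen and D. Ruelle. The ergodic theory of Axiom A flows. *Invent. Math.*, 29, 1975.

Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. Partial Differential Equations*, 16, 2003.

C. Camacho and A. Lins Neto. *Geometric Theory of Foliations*. Birkhäuser, 1985.

R. T. Q. Chen, Y. Rubanova, J. Bettencourt, and D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

K. Elamvazhuthi. Notes on generative modeling for feedback control and planning. arXiv:2609.33164, 2026.

K. Elamvazhuthi, X. Zhang, S. Oymak, and F. Pasqualetti. Learning on manifolds: Universal approximations properties using geometric controllability conditions for neural ODEs. *L4DC*, 2023. arXiv:2305.08849.

K. Elamvazhuthi, S. Biswal, K. Rosenblum, A. Katyal, T. Qu, G. Ma, and R. Sonthalia. Geometry-preserving neural architectures on manifolds with boundary. arXiv:2602.03082, 2026.

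L. Falorsi and P. Forré. Neural ordinary differential equations on manifolds. arXiv:2006.06663, 2020.

E. Hopf. Theory of measure and invariant integrals. *Trans. Amer. Math. Soc.*, 34, 1932.

Y. Jiang and X. Chen. Algebraic vector fields on compact homogeneous spaces are 2-generated. arXiv:2611.22265, 2026.

A. Katok and B. Hasselblatt. *Introduction to the Modern Theory of Dynamical Systems*. Cambridge University Press, 1995.

M. Leshno, V. Lin, A. Pinkus, and S. Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6, 1993.

Q. Li, T. Lin, and Z. Shen. Deep learning via dynamical systems: An approximation perspective. *J. Eur. Math. Soc.*, 25, 2023.

A. N. Livšic and Ya. G. Sinai. On invariant measures compatible with the smooth structure for transitive Y-systems. *Dokl. Akad. Nauk SSSR*, 207, 1972.

A. Lou, D. Lim, I. Katsman, L. Huang, Q. Jiang, S.-N. Lim, and C. De Sa. Neural manifold ordinary differential equations. *NeurIPS*, 2020.

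N. G. Markley. The Poincaré–Bendixson theorem for the Klein bottle. *Trans. Amer. Math. Soc.*, 135, 1969.

P. Morteza. Parameter-efficient generative modeling with controlled vector fields. arXiv:2605.28267, 2026.

J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120, 1965.

D. Ruiz-Balet and E. Zuazua. Neural ODE control for classification, approximation, and transport. *SIAM Review*, 65, 2023.

D. Sullivan. Cycles for the dynamical study of foliated manifolds and complex manifolds. *Invent. Math.*, 36, 1976.

H. J. Sussmann. Orbits of families of vector fields and integrability of distributions. *Trans. Amer. Math. Soc.*, 180, 1973.
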